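\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Safe}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Us}{\U_{\mathrm{s}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Cooptimizing Safety and Performance Without Differentiability or Controllability: A Sharp Rate at Almost Every Safety Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state constraint can be traded for a constraint on the control, read off from the Hamilton-Jacobi safety value function. Wang, Dhande, and Bansal used this trade to cooptimize safety and performance with two dynamic programming passes and no auxiliary state. Their analysis needs differentiable value functions, although the safety value can have kinks and the performance value can have jumps. We prove that the two-pass method is correct without any differentiability or controllability assumption, once the numerical dissipation of the solver is included in the control constraint. We treat a finite horizon, bounded Lipschitz control-affine dynamics with disturbances, bounded Lipschitz costs that are convex in the control, and monotone first-order schemes with step $h$. Let $\eps=\sqrt{h\log(1/h)}$. The computed tables define a sampled state feedback that is exactly safe, against all disturbances, from every state with $O(\eps)$ of safety value to spare. Its safety does not depend on the accuracy of the performance table. For almost every safety margin, the error of the computed value and the excess cost of the feedback are $O(\eps)$ in $L^1$ on bounded sets. The rate for the value is sharp: on a one-dimensional example with a moving obstacle, no uniformly bounded method that uses the Lax-Friedrichs recursion away from the constraint does better, however it treats the constraint.
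\end{abstract}

\begin{IEEEkeywords}
Autonomous systems, Optimal control, Hamilton-Jacobi reachability, Numerical algorithms
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} autonomous system should complete its task at low cost and never enter a failure state. Together these requirements form a state-constrained optimal control problem. One would like to solve it for about the price of an unconstrained problem, and to obtain a controller whose safety survives the errors of the computation.

Dynamic programming methods for this problem can be sorted by what they give up. The classical theory \cite{soner,cdl} gives up generality: it assumes that some control points into the constraint set at each boundary point. This controllability assumption fails for position constraints on a system with inertia. Recent bounds on numerical leakage across the constraint also use an inward feedback \cite{kjk}. The epigraph method \cite{abz}, extended to games in \cite{lt}, needs no controllability but adds a dimension to the state. Viability schemes \cite{cqs} and penalization \cite{bfz11} also give approximations that converge to the value function without controllability.

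Safety filters \cite{borquez24} separate the two requirements, by restricting the control in a way that does not depend on the task. For Markov decision processes with an exact least-restrictive filter, optimizing through the filter loses nothing \cite{oh}. In continuous time, Wang, Dhande, and Bansal \cite{wdb} proposed to compute the safety value function, to turn it into a set of safe controls, and to solve a second Hamilton-Jacobi equation over those controls. Both passes stay in the original dimension, and in their experiment the method is much faster than the epigraph method.

Whether this method approximates the constrained problem has remained open. The control constraint and the controller in \cite{wdb} use gradients of both value functions, and its authors name the assumed differentiability as a drawback. The difficulty is real. We show below that imposing their constraint wherever the gradient exists can leave an error of order one on arbitrarily fine grids. Later work proves recursive feasibility of a predictive variant when the safety value is exact \cite{wang26}, and reports safety violations when reachability filters run in sampled time \cite{borquez26}.

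In this work, we show that one correction suffices. The derivative of the safety value in the control constraint should be the one that the solver itself uses, dissipation included. The safety deficit of the underlying Markov chain is then controlled by a martingale, whatever controls are chosen. We transfer this property to the physical system with a single exponential potential, which bounds the constraint violation and the cost together.

Our contribution has three parts, under the assumptions of Sections~\ref{sec:problem} and~\ref{sec:background}:
1)~we construct a sampled feedback that respects its threshold up to $O(\sqrt{h\log(1/h)})$ for any bounded performance table, so that tightening the threshold by this amount gives exact safety (Theorem~\ref{thm:controller});
2)~we prove that the computed value converges at every safe state and every margin when the threshold is slightly relaxed, and that at almost every margin the value and the closed-loop cost converge locally in $L^1$ at the rate $\sqrt{h\log(1/h)}$ (Theorems~\ref{thm:sandwich} and~\ref{thm:rate}); and
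3)~we prove on an example that no other treatment of the constraint gives a better rate for the value, among uniformly bounded Lax-Friedrichs methods in the original dimension (Theorem~\ref{thm:lower}).
The upper bounds also cover nominal performance under worst-case safety. To our knowledge, they are the first convergence results for the method of \cite{wdb}.

Several tools are borrowed. Reading a monotone scheme as a Markov chain is due to Kushner \cite{kd}. Restricting the actions of one Bellman equation by the solution of another is familiar from multi-criteria learning \cite{gks}. Our controller builds on extremal aiming \cite{ks}, feedback from inf-convolutions \cite{clss}, and control with a stochastic guide \cite{averboukh}. The passage to almost every margin is Clarke's observation that calmness is generic \cite{clarke}.

\section{Problem Formulation}\label{sec:problem}

We consider the system
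\begin{equation}\label{eq:dyn}
\dot x=f(x,u,d)=f_1(x,d)+f_2(x)u,\qquad x\in\R^n,
\end{equation}
on $[0,T]$. The control set $\U$ is nonempty, compact, and convex, and the disturbance set $\D$ is compact. The functions $f_1$ and $f_2$, the running cost $r(x,u,t)$, and the final cost $\phi(x)$ are bounded and Lipschitz, and $r$ is convex in $u$. The safety constraint is $l(x,t)\ge c$, where $l$ is Lipschitz and the number $c$ is the \emph{safety margin}. We put $M=T\sup|r|+\sup|\phi|$.

Safety is required against all disturbances in $\D$. Cost is measured against those in a nonempty compact subset $\D_0\subseteq\D$. Thus $\D_0=\D$ gives worst-case performance, and a one-point $\D_0$ gives nominal performance. A one-point $\D$ gives the setting of \cite{wdb}.

A \emph{strategy} $\alpha$ at $(x,t)$ maps measurable disturbance signals $\bd:[t,T]\to\D$ to measurable control signals $\alpha[\bd]$. It is nonanticipative: if $\bd=\bd'$ a.e.\ on $[t,\tau]$, then $\alpha[\bd]=\alpha[\bd']$ a.e.\ on $[t,\tau]$. Writing $\xi$ for the trajectory from $(x,t)$ under $(\alpha[\bd],\bd)$, we define the margin and the cost of $\alpha$ by
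\begin{align*}
m(x,t,\alpha)&=\inf_{\bd(\cdot)\in\D}\ \min_{\tau\in[t,T]}l(\xi(\tau),\tau),\\
J(x,t,\alpha)&=\sup_{\bd(\cdot)\in\D_0}\Big[\int_t^T r(\xi,\alpha[\bd],\tau)\,d\tau+\phi(\xi(T))\Big].
\end{align*}
Without disturbances, a strategy is simply a control signal.

\begin{problem}[State-Constrained Problem]\label{prob:state}
\begin{equation}\label{eq:V}
V^c(x,t)=\inf\{J(x,t,\alpha)\mid m(x,t,\alpha)\ge c\},
\end{equation}
where $\inf\emptyset=+\infty$.
\end{problem}

We want to compute $V^c$, together with a safe and nearly optimal state feedback, using grids in $\R^n$ only.

\section{Background: Hamilton-Jacobi Reachability and Monotone Schemes}\label{sec:background}

The \emph{safety value function} and the \emph{safe set} \cite{lygeros} are
\begin{equation}\label{eq:Vs}
V_s(x,t)=\sup_\alpha m(x,t,\alpha),\qquad \Safe^c=\{V_s\ge c\}.
\end{equation}
We record some standard facts in the form we need.

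\begin{proposition}\label{prop:basic}
(a) $V^c$ is finite exactly on $\Safe^c$, and there the infimum in \eqref{eq:V} is attained. The map $c\mapsto V^c(x,t)$ is nondecreasing and left-continuous.

(b) There is $L$ such that $V_s$ is $L$-Lipschitz and, for all $c$ and all points $q=(x,t)$ and $q'=(x',t')$,
\begin{equation}\label{eq:shift}
V^{c-L|q-q'|}(q')\le V^c(q)+L|q-q'|.
\end{equation}

(c) A strategy with margin at least $c$ keeps all its trajectories in $\Safe^c$.
\end{proposition}

\begin{proof}
(a) The control signals form a weakly compact subset of $L^2$. Nonanticipativity is a closed condition in the product of the weak topologies, so the strategies form a compact space by Tychonoff's theorem. Fix $\bd$. Since $f$ is affine in $u$, the trajectory depends continuously on the control, from the weak to the uniform topology. Since $r$ is convex in $u$, the cost is weakly lower semicontinuous. Hence the sets $\{\alpha\mid m\ge c,\ J\le v\}$ are compact. Monotonicity is clear, and the other claims follow by intersecting nested nonempty sets of this form.

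(b) Take $\alpha$ at $q$. If $t'\ge t$, extend each disturbance signal to $[t,t']$ by a fixed element of $\D_0$, apply $\alpha$, and restrict the result to $[t',T]$. If $t'<t$, use a fixed control until time $t$ and $\alpha$ afterwards. By Gronwall's inequality, this strategy at $q'$ loses at most $L|q-q'|$ in margin and in cost.

(c) Fixing the disturbance on $[t,\tau]$ turns $\alpha$ into a strategy at $(\xi(\tau),\tau)$ with margin at least $c$.
\end{proof}

By (a) and (b), $V^c(q)$ is jointly lower semicontinuous in $(c,q)$, and hence Borel measurable.

Let $h=T/N$ and $t_k=kh$. For a fixed $\sigma>0$, the grid is $\G=\sigma h\mathbb{Z}^n$, and $[x]$ denotes a node nearest to $x$. A \emph{monotone scheme} consists of a finite stencil $Z\subset\sigma\mathbb{Z}^n$ and Lipschitz weights $p_z(x,u,d)\ge0$, both independent of $h$, with
\[
\sum_{z\in Z}p_z=1,\qquad \sum_{z\in Z}p_z\,z=f .
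\]
It acts on grid functions by
\[
P^{u,d}w(y)=\sum_{z\in Z}p_z(y,u,d)\,w(y+hz).
\]
The upwind scheme is of this form. So is the Lax-Friedrichs scheme, for which $\sigma\ge n\sup|f|$ and
\begin{equation}\label{eq:LF}
p_{\pm\sigma e_i}=\frac1{2n}\pm\frac{e_i^\top f}{2\sigma},\qquad i=1,\dots,n.
\end{equation}

The first pass is the usual reachability computation. It produces the \emph{safety table} $B$ from $B_N=l(\cdot,T)$ and
\begin{equation}\label{eq:B}
B_k(y)=\min\Big\{l(y,t_k),\ \max_{u\in\U}\min_{d\in\D}P^{u,d}B_{k+1}(y)\Big\}.
\end{equation}

Throughout, $h$ is sufficiently small and
\[
\eps=\sqrt{h\log(1/h)} .
\]
The letter $C$ denotes constants that depend on the data and the scheme, but not on $h$, $c$, or the initial point.

\section{Method}

We first define the set of safe controls and the second pass. We then show that the grid can follow any strategy of the physical system, which will bound the computed value from above. Next we build a feedback with which the physical system follows the grid, which gives safety and the bound from below. The two bounds yield the convergence results.

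\subsection{The Control-Constrained Problem on the Grid}

\begin{definition}[Set of Safe Controls]\label{def:safe}
Fix a threshold $c$. If $B_k(y)>c$, let $\Us^c(y,k)=\U$. Otherwise, let
\begin{equation}\label{eq:Us}
\Us^c(y,k)=\Big\{u\in\U\ \Big|\ \min_{d\in\D}P^{u,d}B_{k+1}(y)\ge B_k(y)\Big\}.
\end{equation}
\end{definition}

This set is compact, it is nonempty by \eqref{eq:B}, and it does not involve the costs.

\begin{problem}[Control-Constrained Problem]\label{prob:control}
Compute the \emph{performance table} $W^c$ from $W^c_N=\phi$ and
\begin{multline}\label{eq:W}
W^c_k(y)=\min_{u\in\Us^c(y,k)}\Big\{h\,r(y,u,t_k)\\
+\max_{d\in\D_0}P^{u,d}W^c_{k+1}(y)\Big\}.
\end{multline}
\end{problem}

By induction, $|W^c_k|\le(T-t_k)\sup|r|+\sup|\phi|\le M$. We extend tables off the grid by $W^c(x,t)=W^c_k([x])$, where $t_k$ is the first grid time with $t_k\ge t$.

\begin{note}\label{note:LF}
For the scheme \eqref{eq:LF}, the inequality in \eqref{eq:Us} reads
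\[
\frac{B_{k+1}-B_k}{h}+\min_{d\in\D}f^\top\nabla_hB_{k+1}+\frac{\sigma^2h}{2n}\Delta_hB_{k+1}\ge0,
\]
where $\nabla_h$ and $\Delta_h$ are the centered gradient and Laplacian. The first two terms discretize the total derivative that is constrained in \cite{wdb}. The third is the numerical dissipation, which need not be small at a kink. The constraint is still one linear inequality in $u$, so \eqref{eq:W} is a convex program.
\end{note}

\subsection{Following a Strategy on the Grid}

The following Markov chain is used only in the proofs. Take a node $y$ and a strategy $\alpha$ at $(y,t_k)$. Start from $Y_k=y$, and let $Y_{j+1}=Y_j+hz$ with probability $p_z(Y_j,u_j,d_j)$. Here $d_j\in\D$ is any given function of $(j,Y_j,u_j)$, and $\bd$ denotes the signal equal to $d_j$ on $[t_j,t_{j+1})$. The control $u_k\in\U$ is arbitrary, and
\[
u_{j+1}=\frac1h\int_{t_j}^{t_{j+1}}\alpha[\bd](\tau)\,d\tau\ \in\ \U .
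\]
By nonanticipativity, $u_{j+1}$ depends only on $d_k,\dots,d_j$, so the construction is not circular. We call $(Y_j)$ the \emph{chain following $\alpha$}. Let $\xi$ be the trajectory of \eqref{eq:dyn} from $(y,t_k)$ under $(\alpha[\bd],\bd)$.

\begin{proposition}\label{prop:follow}
There are a constant $C_1$ and a random variable $R\ge0$, with $\E R\le C\sqrt h$ and $\Prob(R>C_1\eps)\le h$, such that $|Y_j-\xi(t_j)|\le C(h+R)$ for all $j$. If all $d_j$ lie in $\D_0$, then also
\[
\sum_{j=k}^{N-1}h\,r(Y_j,u_j,t_j)+\phi(Y_N)\le J(y,t_k,\alpha)+C(h+R).
\]
\end{proposition}

\begin{proof}
The vectors $\eta_j=Y_{j+1}-Y_j-hf(Y_j,u_j,d_j)$ are martingale differences with $|\eta_j|\le Ch$. Let $R=\max_j|\sum_{k\le i<j}\eta_i|$. There are at most $T/h$ terms, so the maximal Azuma inequality, applied to each coordinate, gives
\[
\Prob(R>v)\le2n\exp\big(-v^2/(Ch)\big).
\]
Both bounds on $R$ follow.

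Write $\xi_i=\xi(t_i)$. Freezing the state on each step gives
\[
\xi_j=y+\sum_{k\le i<j}h\big[f_1(\xi_i,d_i)+f_2(\xi_i)u_{i+1}\big]+O(h).
\]
Replace $f_2(\xi_i)$ by $f_2(\xi_{i+1})$ and shift the index in that part of the sum. The total change is $O(h)$, so
\[
\xi_j=y+\sum_{k\le i<j}hf(\xi_i,u_i,d_i)+O(h).
\]
The chain satisfies the same relation with an error of at most $R$. The discrete Gronwall inequality gives the first claim. By Jensen's inequality,
\[
h\,r(\xi_{i+1},u_{i+1},t_{i+1})\le\int_{t_i}^{t_{i+1}}r(\xi,\alpha[\bd],\tau)\,d\tau+Ch^2 .
\]
Summing, shifting the index, and replacing $\xi_j$ by $Y_j$ gives the second claim.
\end{proof}

\begin{proposition}\label{prop:B}
The functions $B_k$ are Lipschitz on $\G$, uniformly in $k$ and $h$, and
\[
V_s(y,t_k)-C\sqrt h\le B_k(y)\le l(y,t_k).
\]
\end{proposition}

\begin{proof}
Let $w$ be $\Lambda$-Lipschitz, and fix $u$ and $d$. Then $P^{u,d}w(y)-P^{u,d}w(y')$ equals
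\begin{multline*}
\sum_zp_z(y,u,d)\big[w(y+hz)-w(y'+hz)\big]\\
+\sum_z\big[p_z(y,u,d)-p_z(y',u,d)\big]\big[w(y'+hz)-w(y')\big],
\end{multline*}
which is at most $(1+Ch)\Lambda|y-y'|$. Maxima and minima preserve Lipschitz bounds, so the first claim follows from \eqref{eq:B}. So does $B_k\le l$.

Now let the chain follow a strategy that attains $V_s(y,t_k)$, with $d_j$ minimizing $P^{u_j,d}B_{j+1}(Y_j)$ over $\D$. Write $\E_j$ for the expectation given the past at step $j$. By \eqref{eq:B},
\[
B_j(Y_j)\ge\E_j\min\{l(Y_j,t_j),B_{j+1}(Y_{j+1})\}.
\]
Backward induction gives $B_k(y)\ge\E\min_jl(Y_j,t_j)$. By Proposition~\ref{prop:follow}, this is at least $V_s(y,t_k)-C\sqrt h$.
\end{proof}

\subsection{Synthesizing the Cooptimization Controller}

The physical system is not on the grid and does not feel the dissipation. The controller must therefore decide at which node to read the tables. For a state $x$ and a node $y$, define
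\begin{align}
\rho_k(x,y)&=|x-y|^2+\big((c-B_k(y))^+\big)^2,\label{eq:rho}\\
Q_k(x,y)&=h\exp\big(e^{-\kappa t_k}\rho_k(x,y)/h-\kappa t_k\big),\label{eq:Q}
\end{align}
where $v^+=\max\{v,0\}$. The potential $Q_k$ penalizes both the distance from $x$ to $y$ and the safety deficit of $y$. The next result is the central estimate of this work.

\begin{proposition}\label{prop:step}
There is a constant $\kappa>0$, independent of $h$, $c$, and the costs, with the following property. Take $x\in\R^n$, $y\in\G$, $u\in\Us^c(y,k)$, and $\D'\in\{\D_0,\D\}$. Let $x'$ be reached from $(x,t_k)$ at time $t_{k+1}$ under the constant control $u$ and any disturbance signal in $\D'$. Then some $d\in\D'$ satisfies
\begin{equation}\label{eq:step}
\sum_zp_z(y,u,d)\,Q_{k+1}(x',y+hz)\le Q_k(x,y).
\end{equation}
\end{proposition}

\begin{proof}
Let $v=x-y$, and choose $d\in\D'$ to maximize $v^\top f_1(y,d)$. Let $Y=y+hz$ with probability $p_z(y,u,d)$.

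\textit{Step 1: The distance.} Put $\Delta=x'-x-hf(y,u,d)$ and $\eta=Y-y-hf(y,u,d)$. Both are $O(h)$, and $\E\eta=0$. Let $\bd$ be the actual disturbance and $\xi$ the actual trajectory. By the choice of $d$,
\begin{align*}
v^\top\Delta&\le\int_{t_k}^{t_{k+1}}v^\top\big[f(\xi,u,\bd)-f(y,u,\bd)\big]\,d\tau\\
&\le Ch|v|(|v|+h).
\end{align*}
Since $x'-Y=v+\Delta-\eta$, we obtain
\begin{equation}\label{eq:dist}
|x'-Y|^2\le(1+Ch)|v|^2-2v^\top\eta+Ch^2 .
\end{equation}

\textit{Step 2: The deficit.} Put $s=(c-B_k(y))^+$, $s'=(c-B_{k+1}(Y))^+$, and $\zeta=B_{k+1}(Y)-\E B_{k+1}(Y)$. By Proposition~\ref{prop:B}, $|\zeta|\le Ch$.

If $B_k(y)\le c$, then \eqref{eq:Us} gives $\E B_{k+1}(Y)\ge B_k(y)$. Hence $c-B_{k+1}(Y)\le s-\zeta$, and $s'\le|s-\zeta|$. If $B_k(y)>c$, then $s=0$, and \eqref{eq:B} gives
\[
c<\max_zB_{k+1}(y+hz)\le B_{k+1}(Y)+Ch,
\]
so that $s'\le Ch$. In both cases,
\begin{equation}\label{eq:def}
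s'^2\le s^2-2s\zeta+Ch^2 .
\end{equation}

\textit{Step 3: The potential.} Write $\rho=\rho_k(x,y)$, $\rho'=\rho_{k+1}(x',Y)$, and $X=-2(v^\top\eta+s\zeta)$. Then $\E X=0$. By \eqref{eq:dist} and \eqref{eq:def}, some constant $C_2$ satisfies
\[
\rho'\le(1+C_2h)\rho+C_2h^2+X,\qquad |X|\le C_2h\sqrt\rho .
\]
Hoeffding's lemma states that $\E e^{\lambda X}\le e^{\lambda^2b^2/2}$ when $\E X=0$ and $|X|\le b$. Take $\kappa=C_2+C_2^2/2$ and $a=e^{-\kappa t_{k+1}}\le1$. With $\lambda=a/h$, the lemma gives
\[
\E\exp(a\rho'/h)\le\exp\big(a(1+\kappa h)\rho/h+C_2h\big).
\]
Since $a(1+\kappa h)\le e^{-\kappa t_k}$ and $C_2\le\kappa$, this implies \eqref{eq:step}.
\end{proof}

\begin{definition}[Controller]\label{def:controller}
Let $w=(w_j)$ be a table with $|w_j|\le1/h$. At time $t_j$ and state $x_j$, choose an \emph{anchor}
\begin{equation}\label{eq:anchor}
y_j\in\operatorname*{argmin}_{y\in\G}\ \{w_j(y)+Q_j(x_j,y)\},
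\end{equation}
and hold any control $u_j\in\Us^c(y_j,j)$ until $t_{j+1}$. Before the first grid time, apply any fixed control. The \emph{cooptimization controller} $\pi^c$ is the case in which $w=W^c$ and $u_j$ is a minimizer in \eqref{eq:W} at $y_j$, with ties broken by a fixed rule.
\end{definition}

The minimum in \eqref{eq:anchor} exists because $Q_j(x_j,y)\to\infty$ as $|y|\to\infty$. The controller $\pi^c$ is a deterministic, memoryless, sampled state feedback. In particular, it defines a strategy.

\begin{theorem}\label{thm:controller}
There are constants $C_s\le C_0$, with $C_s$ independent of the costs, such that the following holds for every $c$ and every initial point $(x,t)\in\Safe^c$.

(a) Under every controller in Definition~\ref{def:controller} and every disturbance signal in $\D$,
\[
l(\xi(\tau),\tau)\ge c-C_s\eps\qquad\text{for all }\tau\in[t,T].
\]

(b) $J(x,t,\pi^c)\le W^c(x,t)+C_0\eps$.
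\end{theorem}

\begin{proof}
Let $t_k$ be the first grid time with $t_k\ge t$. Write $x_j=\xi(t_j)$, and define $y_j$ by \eqref{eq:anchor} for $k\le j\le N$. We have $|x_k-[x]|\le Ch$. Propositions~\ref{prop:basic}(b) and~\ref{prop:B} give $B_k([x])\ge c-C\sqrt h$. Hence $\rho_k(x_k,[x])\le Ch$ and $Q_k(x_k,[x])\le Ch$.

Let $\Phi_j=w_j(y_j)+Q_j(x_j,y_j)$. By the choice of the anchor,
\begin{equation}\label{eq:start}
\Phi_k\le w_k([x])+Ch .
\end{equation}
The minimum that defines $\Phi_{j+1}$ is at most any average over the nodes $y_j+hz$. So Proposition~\ref{prop:step} provides $d_j\in\D$ with
\begin{equation}\label{eq:Phi}
\Phi_{j+1}\le P^{u_j,d_j}w_{j+1}(y_j)+Q_j(x_j,y_j).
\end{equation}
If the disturbance signal lies in $\D_0$, we may take $d_j\in\D_0$.

(a) By \eqref{eq:start} and \eqref{eq:Phi}, the number $Q_j(x_j,y_j)$ starts at most at $Ch+2/h$ and grows by at most $2/h$ per step. It is therefore at most $Ch^{-2}$. Taking logarithms in \eqref{eq:Q} gives $\rho_j(x_j,y_j)\le C\eps^2$, and so
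\begin{equation}\label{eq:close}
|x_j-y_j|\le C\eps,\qquad B_j(y_j)\ge c-C\eps .
\end{equation}
Since $B_j\le l(\cdot,t_j)$, we get $l(x_j,t_j)\ge c-C\eps$. Along the trajectory, $l$ changes by at most $Ch$ over a time $h$. This proves (a), and none of the estimates used involves the costs.

(b) Take a disturbance signal in $\D_0$. For $\pi^c$, \eqref{eq:W} and \eqref{eq:Phi} give
\[
\Phi_{j+1}+h\,r(y_j,u_j,t_j)\le\Phi_j .
\]
Summing, and using \eqref{eq:start} and $\Phi_N\ge\phi(y_N)$, we find
\[
\sum_{j=k}^{N-1}h\,r(y_j,u_j,t_j)+\phi(y_N)\le W^c(x,t)+Ch .
\]
By \eqref{eq:close}, the left side is within $C\eps$ of the actual cost.
\end{proof}

\begin{note}
Part (a) allows a performance table that is coarse, learned, or computed for another task. Also, the proof compares $y_k$ only with $[x]$, and $y_{j+1}$ only with the nodes $y_j+hZ$. A controller that remembers its last anchor may therefore restrict \eqref{eq:anchor} to those nodes, with the same guarantees. For \eqref{eq:LF}, each step then takes $2n$ evaluations and one convex program.
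\end{note}

\subsection{Convergence to the State-Constrained Problem}

The next theorem is a quantitative form of the equivalence between Prob.~\ref{prob:state} and Prob.~\ref{prob:control}.

\begin{theorem}\label{thm:sandwich}
The constant $C_0$ can be chosen so that, for every $c$ and every $(x,t)\in\Safe^c$,
\begin{multline}\label{eq:sandwich}
V^{c-C_0\eps}(x,t)-C_0\eps\le W^c(x,t)\\
\le V^{c+C_0\eps}(x,t)+C_0\eps .
\end{multline}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:controller}, $\pi^c$ has margin at least $c-C_0\eps$ and cost at most $W^c(x,t)+C_0\eps$. This is the first inequality.

For the second, let $y=[x]$, and let $t_k$ be the first grid time with $t_k\ge t$. Put $\delta=C_3\eps$, where $C_3$ is fixed below. We claim that
\begin{equation}\label{eq:claim}
W^c_k(y)\le V^{c+\delta}(y,t_k)+C\eps .
\end{equation}
We may assume that the right side is finite. Let the chain follow an optimal strategy for $V^{c+\delta}(y,t_k)$, with $d_j$ maximizing $P^{u_j,d}W^c_{j+1}(Y_j)$ over $\D_0$. Let $\nu$ be the first $j$ with $B_j(Y_j)\le c$, or $N$ if there is none. Before $\nu$, every control is allowed in \eqref{eq:W}. Hence
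\[
\Gamma_j=\sum_{k\le i<j}h\,r(Y_i,u_i,t_i)+W^c_j(Y_j)
\]
is a submartingale up to $\nu$, and $W^c_k(y)\le\E\Gamma_\nu$.

Consider the event $R\le C_1\eps$. There, Propositions~\ref{prop:basic}--\ref{prop:B} give, for all $j$,
\[
B_j(Y_j)\ge V_s(\xi(t_j),t_j)-C\eps\ge c+\delta-C\eps .
\]
This $C$ does not depend on $C_3$, so we may fix $C_3>C$. Then $\nu=N$ on this event, and Proposition~\ref{prop:follow} gives $\Gamma_\nu\le V^{c+\delta}(y,t_k)+C\eps$. The complementary event has probability at most $h$, and on it $\Gamma_\nu\le M\le V^{c+\delta}(y,t_k)+2M$. This proves \eqref{eq:claim}. Finally, \eqref{eq:shift} gives $V^{c+\delta}(y,t_k)\le V^{c+\delta+Ch}(x,t)+Ch$.
\end{proof}

Since $V^c$ can jump, uniform convergence cannot be expected. We measure the error pointwise and in $L^1$.

\begin{theorem}\label{thm:rate}
Let $c'=c+C_s\eps$. For every margin $c$:

(a) $W^{c-C_0\eps}\to V^c$ at every point of $\Safe^c$ as $h\to0$.

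(b) From every point of $\Safe^{c'}$, the controller $\pi^{c'}$ satisfies $l\ge c$ at all times and for all disturbances in $\D$.

Moreover, for all $c$ outside a Lebesgue null set that depends on the data, and every bounded measurable $\Omega\subset\R^n\times[0,T]$, the following hold as $h\to0$. The implied constants may depend on $c$, and on $\Omega$ or on the point.

(c) $|W^c-V^c|=O(\eps)$ at almost every point of $\Safe^c$, and
\[
\int_{\Omega\cap\Safe^c}|W^c-V^c|\,dx\,dt=O(\eps).
\]

(d) The set $\Omega\cap(\Safe^c\setminus\Safe^{c'})$ has volume $O(\eps)$, and
\[
\int_{\Omega\cap\Safe^{c'}}\big|J(x,t,\pi^{c'})-V^c(x,t)\big|\,dx\,dt=O(\eps).
\]
\end{theorem}

\begin{proof}
Put $\delta=C_0\eps$. On $\Safe^c$, Theorem~\ref{thm:sandwich} gives
\[
V^{c-2\delta}-\delta\le W^{c-\delta}\le V^c+\delta .
\]
So (a) follows from left-continuity in $c$. Part (b) is Theorem~\ref{thm:controller}(a) with threshold $c'$.

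Let $\bar V^c=\min\{V^c,M+1\}$ and $\omega^c_\delta=\bar V^{c+\delta}-\bar V^{c-\delta}\ge0$. For each positive integer $i$, the function
\[
c\mapsto\int_0^T\!\!\int_{|x|\le i}\bar V^c\,dx\,dt
\]
is nondecreasing, and hence differentiable almost everywhere. At a margin where all these functions are differentiable, $\int_\Omega\omega^c_\delta=O(\delta)$ for every bounded $\Omega$. Likewise, at each point $q$ we have $\omega^c_\delta(q)=O(\delta)$ for almost every $c$. The pairs $(c,q)$ for which this fails form a Borel set, because dyadic values of $\delta$ suffice to test it. By Fubini's theorem, for almost every $c$ it holds at almost every $q$.

On $\Safe^c$, \eqref{eq:sandwich} and $|W^c|\le M$ give $|W^c-V^c|\le\omega^c_\delta+\delta$. This proves (c). On $\Safe^c\setminus\Safe^{c'}$ we have $\omega^c_\delta\ge1$, which proves the volume bound. On $\Safe^{c'}$, part (b) and Theorems~\ref{thm:controller} and~\ref{thm:sandwich} give
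\[
V^c\le J(\cdot,\cdot,\pi^{c'})\le\min\{M,\ V^{c+2\delta}+2\delta\}.
\]
So the integrand in (d) is at most $\omega^c_{2\delta}+2\delta$.
\end{proof}

\begin{note}
Exceptional margins occur, for example, when a passage closes. Take $\dot x=u\in[-1,1]$ and $l=|x|$. The origin can be crossed with margin $0$, but with no positive margin. If crossing is rewarded, every controller that keeps a positive margin loses a fixed amount relative to $V^0$ on an open set.
\end{note}

\section{Case Study}

We analyze two examples, both without disturbances and both with the scheme \eqref{eq:LF}. The first shows why the control constraint has to be corrected. The second shows that the $L^1$ rate in Theorem~\ref{thm:rate}(c) cannot be improved.

\subsection{The Uncorrected Constraint Leaks at a Corner}

Let $\dot x=u$ in $\R^2$, with $\U$ the unit disc, $T=1$, and $l(x)=\min\{x_1,x_2\}$. Then $V_s=l$. Let $r=0$, and let $\phi$ be $x_1+x_2$ clipped to $[-\sigma-3,\sigma+3]$. Take $|c|\le1$. Off the diagonal, replace Definition~\ref{def:safe} by the gradient condition of \cite{wdb}: all controls are allowed where $V_s>c$, and $\nabla V_s^\top u=0$ is required elsewhere. On the diagonal, where the gradient does not exist, allow only $u=0$.

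\begin{proposition}
With these control sets, the recursion \eqref{eq:W} gives $W^c_0(y)\le V^c(y,0)-\frac14+h$ at every node with $y_1,y_2\ge c$ and $y_1+y_2\le2c+\frac14$.
\end{proposition}

\begin{proof}
Off the diagonal, the control that decreases the larger coordinate at unit speed is allowed. Use it there. Every step of the chain changes $x_1-x_2$ by $\pm\sigma h$, so the chain is never on the diagonal at two consecutive steps. It also never reaches the region where $\phi$ is clipped. Hence $W^c_0(y)\le y_1+y_2-h\lfloor N/2\rfloor$, whereas $V^c(y,0)\ge2c$.
\end{proof}

\subsection{No Treatment of the Constraint Gives a Better Rate}

Let $\dot x=u\in[-1,1]$ in $\R$, with $T=5$ and
\begin{align*}
l(x,t)&=|x|+4-t,\\
r(x,u,t)&=\tfrac1{20}\min\{1,(2-t)^+\}\,(u-1),\\
\phi(x)&=\min\{1,(1-2x)^+\}.
\end{align*}
Take $|c|\le\frac14$. An obstacle appears at the origin at time $4-c$ and grows at unit speed. The system is rewarded for moving left early, but pays a cost of one if it ends on the left of the obstacle.

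Moving away from the origin at full speed keeps $l$ constant, so $V_s=l$. In particular, $V_s\ge c+\frac34$ everywhere for $t\le3$. A method that alters the scheme only near or outside the boundary of the safe set therefore satisfies
\begin{equation}\label{eq:free}
w_k(y)=\min_{u\in\U}\{h\,r(y,u,t_k)+P^uw_{k+1}(y)\},\quad t_k<3,
\end{equation}
at all nodes. This is so whether it uses control constraints, penalties, or boundary values. By Proposition~\ref{prop:B}, Prob.~\ref{prob:control} satisfies \eqref{eq:free} for every threshold up to $\frac12$.

\begin{theorem}\label{thm:lower}
Fix $\sigma>1$ and $A>0$, and let $\Omega=[-6-3\sigma,6+3\sigma]\times[0,3]$. There is $\gamma>0$ such that the following holds for all $|c|\le\frac14$ and all small $h$ with $1/(4h)$ an integer. Every table $w$ that satisfies \eqref{eq:free}, and has $|w_k|\le A$ for $t_k\le3$, obeys
\[
\int_\Omega|w-V^c|\,dx\,dt\ge\gamma\sqrt{h\log(1/h)} .
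\]
\end{theorem}

The optimal trajectories spend all their slack on the early reward, and then just clear the obstacle on the right. The noisy chain must instead keep a reserve. A reserve $b$ costs an amount proportional to $b$, and it is exhausted with probability about $e^{-b^2/(Ch)}$. The best trade-off is of order $\eps$. The proof shows that a method can compensate for this only by making an error of the same order elsewhere.

\begin{proof}
Here $C$ may depend on $\sigma$ and $A$. Under the control $u$, the chain moves by $\pm\sigma h$ with probabilities $\frac12(1\pm u/\sigma)$. On $[2,3]$ the running cost vanishes. There, $w$ along the chain is a submartingale for any adapted controls, and a martingale for the minimizers in \eqref{eq:free}.

Define the \emph{slack} $g(x,t)=x+4-t-c$, so that $\dot g=u-1\le0$ and $l-c\ge g$. If $g<0$, then $\xi(5)<1+c$, and every safe trajectory ends where $\phi=1$. Hence, for $2\le t\le3$,
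\begin{equation}\label{eq:late}
V^c\ge0,\qquad V^c=1\ \text{ where }g<0 .
\end{equation}
If $t\le\frac12$ and $0\le g\le1$, apply $u=-1$ for a time $g/2$ and $u=1$ afterwards. This is safe and ends at $1+c$, where $\phi=0$. So at these points
\begin{equation}\label{eq:early}
V^c\le-g/20 .
\end{equation}

\textit{Step 1: A gradient bound.} We claim that, at every node,
\begin{equation}\label{eq:grad}
|w(y+2\sigma h,\tfrac52)-w(y,\tfrac52)|\le C\sqrt h .
\end{equation}
Run the minimizing chain from either node until time $3$. From the other node, run a chain with the same controls. Let its steps be conditionally independent of those of the first chain until the two meet, and equal to them afterwards.

The distance between the chains, in units of $2\sigma h$, is a martingale started at $1$ with steps in $\{0,\pm1\}$. Until it reaches $0$, each step has conditional variance at least $(1-\sigma^{-2})/2$. By optional stopping, it reaches a level $i$ with probability at most $1/i$, and it leaves $(0,i)$ after at most $Ci$ steps on average. The chains therefore fail to meet within $1/(2h)$ steps with probability at most $1/i+Cih$. Taking $i=\lceil h^{-1/2}\rceil$ and using $|w|\le A$ gives \eqref{eq:grad}.

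\textit{Step 2: Low values spread backward in time.} Fix a node $y$ at time $\frac52$. Call a grid point $(y',t')$ \emph{compatible} if $2\le t'\le\frac94$ and $(y-y')/(\sigma h)+(\frac52-t')/h$ is even. For a compatible point with $b=\frac52-t'-|y-y'|>0$, we claim that
\begin{equation}\label{eq:spread}
w(y',t')\le w(y,\tfrac52)+C\sqrt h+Ch/b^2 .
\end{equation}
Start the chain at $(y',t')$ and always steer toward $y$ at full speed. By Chebyshev's inequality, it fails to visit $y$ by time $\frac52$ with probability at most $Ch/b^2$.

After the first visit, $X_j=|Y_j-y|/(\sigma h)$ is a reflected walk with a fixed bias toward $0$. For a small $\lambda>0$ there is $\mu<1$ with $\E_je^{\lambda X_{j+1}}\le\mu e^{\lambda X_j}+e^\lambda$. So $X_j$ has mean at most $C$ at all later steps. At time $\frac52$ it is even, by compatibility. Now \eqref{eq:grad}, the bound $|w|\le A$, and the submartingale property give \eqref{eq:spread}.

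\textit{Step 3: Three cases.} Put $\theta=\frac14\sqrt{\sigma^2-1}\,\eps$, and note that $\sqrt h=o(\theta)$. Consider the nodes with $|y|\le5+3\sigma$ at time $\frac52$. Recall that the extension of $w$ is constant on a cell of size $\sigma h\times h$ at each grid point.

\textit{Case 1: Some such node has $w<-\theta/40$.} At compatible points with $|y'-y|\le\frac18$, we have $b\ge\frac18$, and \eqref{eq:spread} gives $w\le-\theta/80$. The cells of those with $t'>2$ have total area $\frac1{32}+o(1)$. By \eqref{eq:late}, the error is at least $\theta/3000$.

\textit{Case 2: Some such node has $g\le-\theta$ and $w<\frac12$.} Consider the compatible points with $t'>2$ and $y'=y-(\frac52-t')+b$, where $\theta/4\le b\le3\theta/4$. At these points \eqref{eq:spread} gives $w\le\frac34$. Also $g(y',t')=g(y,\frac52)+b\le-\theta/4$, so $V^c=1$ on their cells by \eqref{eq:late}. The cells have total area $(\frac1{16}+o(1))\theta$. The error is at least $\theta/80$.

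\textit{Case 3: Neither of the above.} Then all such nodes satisfy
\begin{equation}\label{eq:case3}
w(y,\tfrac52)\ge-\theta/40+\tfrac12\mathbf{1}\{g(y,\tfrac52)\le-\theta\}.
\end{equation}
Run the minimizing chain from a grid point $(y_0,t_k)$ with $t_k\le\frac12$ and $g_0=g(y_0,t_k)\in[0,1]$. It stays in $|y|\le5+3\sigma$ until time $\frac52$. Let $G$ be its slack at time $2$. Since $r\ge(u-1)/20$, its expected running cost is at least $(\E G-g_0)/20$.

The probability of a step to the right is largest for $u=1$. So, given the past at time $2$, the change in slack over $[2,\frac52]$ is stochastically dominated by the change $S$ under $u\equiv1$. Here $S$ is a sum of $1/(2h)$ independent, identically distributed, centered steps, and its variance is $(\sigma^2-1)h/2$. By \eqref{eq:case3},
\begin{equation}\label{eq:chi}
w(y_0,t_k)+g_0/20\ge-\theta/40+\E\chi(G),
\end{equation}
where $\chi(v)=v/20+\frac12\Prob(S\le-\theta-v)$.

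We check that $\chi\ge\theta/20$ on $[-5,\infty)$. For $v\ge\theta$ this is clear. Next, $2\theta$ equals $\sqrt{\log(1/h)/2}$ standard deviations of $S$, so the corresponding Gaussian tail is $h^{1/4+o(1)}$. By the Berry-Esseen theorem, the distribution function of $S$ is within $C\sqrt h$ of the Gaussian one. Hence $\Prob(S\le-2\theta)\ge h^{1/3}$, and for $-2\theta\le v\le\theta$,
\[
\chi(v)\ge-\theta/10+h^{1/3}/2\ge\theta/20 .
\]
For $-5\le v\le-2\theta$, Chebyshev's inequality gives $\chi(v)\ge-\frac14+\frac12-o(1)$.

Finally, $G$ is at least $-4$ plus a centered variable of variance at most $Ch$. So $\Prob(G<-5)\le Ch$, and $|G|\le C$ always. Thus $\E\chi(G)\ge\theta/20-Ch$. By \eqref{eq:early} and \eqref{eq:chi}, $w-V^c\ge\theta/40-Ch$ wherever $t\le\frac12$ and $\frac14\le g\le\frac34$. This region has area $\frac14$, so the error is at least $\theta/200$.

In every case the error is at least $\theta/3000$.
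\end{proof}

\begin{note}[Comparison with the epigraph method]
Without disturbances, the method of \cite{abz} computes the Lipschitz function
\[
\Psi(x,z,t)=\min_\alpha\max\{J(x,t,\alpha)-z,\ c-m(x,t,\alpha)\},
\]
where $z\in\R$ is an auxiliary state. Suppose that $\hat\Psi$ is within $\delta$ of $\Psi$, and let $\hat V=\inf\{z\mid\hat\Psi\le\delta\}$. Then $V^{c-2\delta}-2\delta\le\hat V\le V^c$. At the usual accuracy $\delta=O(\sqrt h)$ of monotone schemes \cite{cl,bfz10}, the proof of Theorem~\ref{thm:rate} gives an $L^1$ error of $O(\sqrt h)$ at almost every margin. Dropping the auxiliary state thus divides the size of the grid by a factor of order $1/h$, and multiplies this error bound by $\sqrt{\log(1/h)}$. By Theorem~\ref{thm:lower}, the second factor cannot be removed within the class of methods considered there.
\end{note}

\section{Conclusion}

We have shown that the control-constrained method of \cite{wdb}, with the dissipation of the solver included in its constraint, solves the state-constrained problem in the original dimension without differentiability or controllability. After a tightening of order $\sqrt{h\log(1/h)}$, its feedback is exactly safe, regardless of errors in the bounded performance table. At almost every margin, the value and the closed-loop cost converge locally in $L^1$ at the same order.

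The results have limits. They concern a finite horizon and monotone first-order schemes, and do not cover the higher-order schemes common in level set software. The controller needs exact state measurements once per time step. The constants in Theorem~\ref{thm:rate}(c) and (d) can be large near an exceptional margin. The lower bound applies to values computed by the Lax-Friedrichs scheme, and not to other discretizations or to the closed-loop cost. Lastly, the size of the grid still grows exponentially with the dimension. Since safety already tolerates a learned performance table, a natural next step is to allow a learned safety table as well.

\begin{thebibliography}{99}

\bibitem{soner} H.~M. Soner, ``Optimal control with state-space constraint I,'' \emph{SIAM J. Control Optim.}, vol.~24, 1986.

\bibitem{cdl} I.~Capuzzo-Dolcetta and P.-L. Lions, ``Hamilton-Jacobi equations with state constraints,'' \emph{Trans. Amer. Math. Soc.}, vol.~318, 1990.

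\bibitem{kjk} Y.~Kim, J.~Jang, and Y.~Kim, ``Penalty-uniform localization for state-constrained policy iteration,'' arXiv:2609.16829, 2026.

\bibitem{abz} A.~Altarovici, O.~Bokanowski, and H.~Zidani, ``A general Hamilton-Jacobi framework for non-linear state-constrained control problems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~19, 2013.

\bibitem{lt} D.~Lee and C.~J. Tomlin, ``Hamilton-Jacobi equations for two classes of state-constrained zero-sum games,'' arXiv:2106.15006, 2021.

\bibitem{cqs} P.~Cardaliaguet, M.~Quincampoix, and P.~Saint-Pierre, ``Numerical schemes for discontinuous value functions of optimal control,'' \emph{Set-Valued Anal.}, vol.~8, 2000.

\bibitem{bfz11} O.~Bokanowski, N.~Forcadel, and H.~Zidani, ``Deterministic state-constrained optimal control problems without controllability assumptions,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~17, 2011.

\bibitem{borquez24} J.~Borquez, K.~Chakraborty, H.~Wang, and S.~Bansal, ``On safety and liveness filtering using Hamilton-Jacobi reachability analysis,'' \emph{IEEE Trans. Robot.}, vol.~40, 2024.

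\bibitem{oh} D.~D. Oh, D.~P. Nguyen, H.~Hu, and J.~F. Fisac, ``Provably optimal reinforcement learning under safety filtering,'' arXiv:2510.18082, 2025.

\bibitem{wdb} H.~Wang, A.~Dhande, and S.~Bansal, ``Cooptimizing safety and performance with a control-constrained formulation,'' \emph{IEEE Control Syst. Lett.}, 2024, arXiv:2409.06696.

\bibitem{wang26} H.~Wang, N.~Nguyen, A.~Jordana, L.~Righetti, and S.~Bansal, ``Cooptimizing safety and performance using safety value-constrained model predictive control,'' arXiv:2604.23863, 2026.

\bibitem{borquez26} J.~Borquez, ``Timely activation of safety filters via one-step reachability expansion,'' arXiv:2609.17904, 2026.

\bibitem{kd} H.~J. Kushner and P.~Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd~ed. Springer, 2001.

\bibitem{gks} Z.~G\'abor, Z.~Kalm\'ar, and C.~Szepesv\'ari, ``Multi-criteria reinforcement learning,'' in \emph{Proc. Int. Conf. Machine Learning}, 1998.

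\bibitem{ks} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{clss} F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.

\bibitem{averboukh} Y.~Averboukh, ``Approximate solutions of continuous-time stochastic games,'' \emph{SIAM J. Control Optim.}, vol.~54, 2016.

\bibitem{clarke} F.~H. Clarke, ``A new approach to Lagrange multipliers,'' \emph{Math. Oper. Res.}, vol.~1, 1976.

\bibitem{lygeros} J.~Lygeros, ``On reachability and minimum cost optimal control,'' \emph{Automatica}, vol.~40, 2004.

\bibitem{cl} M.~G. Crandall and P.-L. Lions, ``Two approximations of solutions of Hamilton-Jacobi equations,'' \emph{Math. Comp.}, vol.~43, 1984.

\bibitem{bfz10} O.~Bokanowski, N.~Forcadel, and H.~Zidani, ``Reachability and minimal times for state constrained nonlinear problems without any controllability assumption,'' \emph{SIAM J. Control Optim.}, vol.~48, 2010.

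\end{thebibliography}

\end{document}
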